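# Secant Models for Stochastic Variance Reduction: Saddle-Points in KL Geometry beyond $\sqrt n L$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropy-regularized saddle-point problems with a finite-sum coupling arise in adversarial prediction and boosting. For $n$ components and condition number $L$, the Breg-SVRG method of Shi, Zhang & Yu (2017) halves the error with $O(n+L^2)$ component gradients, and the best later bound is $O(n+\sqrt nL)$. We show that in KL geometry $\tilde O(n+(nL)^{2/3})$ component gradients suffice when the components are quadratic, or more generally have $O(L)$-Lipschitz Hessians. For Hölder Hessians the bound interpolates between this rate and $n+\sqrt nL$. The method uses only component gradients and the usual proximal update, and it learns a secant model of each component as a control variate. We also prove that every randomized algorithm needs $\tilde\Omega(n+(nL)^{2/3})$ queries, even when the components are bilinear.

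## 1 Introduction

Variance reduction [2] converts a finite-sum structure into linear convergence at a small cost per step. Balamurugan and Bach [3] brought it to the composite saddle-point problem

$$\min_{x}\max_{y}\ J(x,y):=K(x,y)+M(x,y),\qquad K=\tfrac1n\textstyle\sum_{k=1}^n\psi_k. \tag{1}$$

Shi, Zhang and Yu [1] then replaced the Euclidean distance by a Bregman divergence. Suppose that each $\psi_k$ is $L$-smooth and that $M$ has unit curvature relative to the divergence. Their Theorem 1 gives accuracy $\varepsilon$ after $O((n+L^2)\log\frac1\varepsilon)$ component gradients. Both of their applications have quadratic components and use the KL-divergence on subsets of a simplex.

The best bound we know of in this setting is $O((n+\sqrt nL)\log\frac1\varepsilon)$, due to Carmon et al. [4, §5]; see also [5]. In Euclidean geometry it is optimal for linear-span methods under mean-square smoothness [6], and refinements have concentrated on unbalanced or separable problems [7, 8].

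The simplex offers more. Karmarkar, O'Carroll and Sidford [9, 10] solve a single matrix game with entries bounded by $L$ using $\tilde O((L/\varepsilon)^{2/3})$ matrix-vector products. This exponent is optimal for deterministic [11] and randomized [12] algorithms. In such unregularized games $L/\varepsilon$ acts as the condition number. On a sum of $n$ games, however, each product costs $n$ queries, and the guarantee concerns bilinear objectives only.

We prove that the benefits of sampling and of the simplex can be had together, for nonlinear components as well. The table lists component gradients per halving of the error, without logarithmic factors.

| Method | Components | Cost | At $L=n^{3/2}$ |
|---|---|---|---|
| Breg-SVRG [1] | smooth | $n+L^2$ | $n^3$ |
| Carmon et al. [4] | smooth | $n+\sqrt nL$ | $n^2$ |
| [10] with full gradients (total cost, reading $L$ for $L/\varepsilon$) | bilinear | $nL^{2/3}$ | $n^2$ |
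| **Theorem 1** | $O(L)$-Lipschitz Hessian | $n+(nL)^{2/3}$ | $n^{5/3}$ |
| **Theorem 2** (lower bound) | bilinear | $n+(nL)^{2/3}$ | $n^{5/3}$ |

There are three contributions. (a) We construct an unbiased gradient estimator whose cumulative variance is controlled by the variation of the query path (§3). (b) We couple it with a proximal scheme that keeps this variation small, which yields the new rate (§4). (c) We prove a matching lower bound against all randomized algorithms (§5). In §6 we apply the rate to adversarial prediction.

The improvement has three limits. It is specific to the KL-divergence. If nothing beyond $L$-smoothness is assumed, it only recovers $n+\sqrt nL$ up to logarithms. It concerns the number of component gradients, and we claim no saving in arithmetic or memory.

## 2 KL-Divergence and Hellinger Geometry

This section fixes notation and collects the geometric facts used later. Proofs are in Appendix A.

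**Domain.** Let $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$. Each factor is a compact convex subset of $\{u\ge0:\|u\|_1\le1\}$ that contains a *positive* point, meaning one with no zero coordinate. Square roots of vectors and the product $\circ$ act entrywise. We write $\|A\|_{\max}=\max_{ij}|A_{ij}|$. A *saddle function* is convex in $x$ and concave in $y$.

**KL-divergence.** The function $h(z)=\sum_iz_i\log z_i$ induces $\Delta(z',z)=\sum_i\big(z_i'\log\frac{z'_i}{z_i}-z_i'+z_i\big)$, which is convex in each argument. On $\mathcal Z$ we have $-2\log d-1\le h\le0$. We use the standard three-point inequality in the following form.

**Lemma 1.** *Let $\phi$ be finite and convex on $\mathcal X$, let $\sigma>0$, and let $x^+$ minimize $F=\phi+\sigma h$ over $\mathcal X$. Then $x^+$ is positive, and $F(x)\ge F(x^+)+\sigma\Delta(x,x^+)$ for all $x\in\mathcal X$. The same holds on $\mathcal Y$.*

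**Hellinger distance and local norms.** Put $\rho(z,z')=\|\sqrt z-\sqrt{z'}\|_2$, $S_z=\operatorname{diag}(\sqrt z)$ and $\|v\|_z=\|S_zv\|_2$. For $z,z'\in\mathcal Z$, with $\delta=\sqrt{z'}-\sqrt z$ and $\rho=\|\delta\|_2$,

$$\rho^2\le\Delta(z',z),\qquad \|z'-z\|_1\le\sqrt8\,\rho,\qquad z'-z=2S_z\delta+\delta\circ\delta, \tag{2}$$

$$|\langle v,z'-z\rangle|\le2\|v\|_z\,\rho+\|v\|_\infty\rho^2,\qquad \|v\|_{z'}\le\|v\|_z+\|v\|_\infty\rho. \tag{3}$$

**Variation of a path.** Let $m\ge2$ be a power of two and let $\Lambda=1+\log_2m$. For a path $z_0,\dots,z_m$ write $\rho_{i,j}=\rho(z_i,z_j)$, and define its *variation* and *energy* by

$$V=\max_{0\le t_0<\dots<t_p\le m}\ \sum_{i=1}^p\rho_{t_{i-1},t_i}^2,\qquad \mathcal E=\sum_{0\le i<j\le m}\frac{\rho_{i,j}^2}{(j-i)(j-i+1)}. \tag{4}$$

The next lemma is a discrete relative of the variation embedding in [19]. It is proved by dyadic chaining.

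**Lemma 2.** *Every path satisfies $V\le19\Lambda\mathcal E$.*

## 3 Variance Reduction with Secant Models

Write $G_k=[\partial_x\psi_k;-\partial_y\psi_k]$ and $G=\frac1n\sum_kG_k$. A *component gradient* is one evaluation of one $G_k$. Our first assumption is that of [1] in KL geometry, except that the individual components need not be saddle functions.

**Assumption 1.** *$K$ is a saddle function on $\mathcal Z$. Each $\psi_k$ is differentiable, and $\|G_k(z)-G_k(z')\|_\infty\le L\|z-z'\|_1$ on $\mathcal Z$, where $L\ge1$. The function $M$ is continuous on $\mathcal Z$, and $M(x,y)-h(x)+h(y)$ is a saddle function.*

The second assumption measures how far the components are from being quadratic.

**Assumption 2.** *For some $\nu\in[0,1]$ and $H\ge0$, there are matrices $A_k(z)$ with $\|A_k(z)\|_{\max}\le L$ such that, for all $z,z'\in\mathcal Z$,*

$$\|A_k(z')-A_k(z)\|_{\max}\le H\|z'-z\|_1^\nu,\qquad \|G_k(z')-G_k(z)-A_k(z)(z'-z)\|_\infty\le H\|z'-z\|_1^{1+\nu}.$$

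The algorithm never sees the $A_k$. Three cases are worth noting.

- Quadratic components have $H=0$. Each row of the Jacobian has norm at most $L$ on $\operatorname{span}(\mathcal Z-\mathcal Z)$, and Hahn–Banach extends it to a row with entries in $[-L,L]$.
- If the Hessian entries are bounded by $L$ and are $\nu$-Hölder in $\ell_1$ with constant $H$, take $A_k$ to be the Jacobian of $G_k$.
- Assumption 1 alone implies Assumption 2 with $\nu=0$, $H=L$ and $A_k=0$.

**The estimator.** SVRG samples the difference $g_k=G_k(z)-G_k(c)$, where $c$ is a pivot. We predict $g_k$ and sample only the prediction error. To first order, $S_cg_k$ equals $\Theta_k(c)(\sqrt z-\sqrt c)$, where

$$\Theta_k(c)=2S_cA_k(c)S_c,\qquad \|\Theta_k(c)\|_F\le2L\|c\|_1\le4L. \tag{5}$$

The Frobenius bound is free of $d$, so $\Theta_k(c)$ can be learned quickly from secant pairs. Because the pivot moves, we represent the model as a sum of $\Lambda$ matrices that are erased at different frequencies.

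**Algorithm 1: Secant estimator.** The parameters are $m$, a radius $r>0$ and a probability $q\in(0,1]$. Call $t=0,\dots,m-1$ receives a positive point $z_t\in\mathcal Z$.

1. If $t=0$, set $j\leftarrow0$, $c\leftarrow z_0$, and $X_{k,l}\leftarrow0\in\mathbb R^{d\times d}$ for $1\le k\le n$, $0\le l<\Lambda$. Evaluate and store all $G_k(c)$.
2. If $\rho(z_t,c)>r$, set $j\leftarrow j+1$ and $c\leftarrow z_t$. Evaluate and store all $G_k(c)$. Set $X_{k,l}\leftarrow0$ for every $k$ and every $l$ such that $2^l$ divides $j$.
3. Let $\delta=\sqrt{z_t}-\sqrt c$ and $X_k=\sum_lX_{k,l}$. Let $p_k$ be $S_c^{-1}X_k\delta$ with each entry clipped to $[-3Lr,3Lr]$.
4. Independently draw $b_t\sim\text{Bernoulli}(q)$ and a uniform $\xi\in\{1,\dots,n\}$. If $b_t=1$, evaluate $g_\xi=G_\xi(z_t)-G_\xi(c)$. Output
$$v_t=G(c)+\tfrac1n\textstyle\sum_kp_k+\frac{b_t}{q}(g_\xi-p_\xi). \tag{6}$$
5. If $b_t=1$, let $f_t=S_cg_\xi-X_\xi\delta$, and add $f_t\delta^\top/(\Lambda r^2)$ to $X_{\xi,l}$ for every $l$.

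**Lemma 3.** *Let Assumptions 1 and 2 hold, and let each $z_t$ be determined by the randomness preceding call $t$. Put $\zeta_t=v_t-G(z_t)$ and $\Gamma=L+Hr^{\nu-1}$. Then $\zeta_0=0$, each $\zeta_t$ has mean zero given the past, $\|\zeta_t\|_\infty\le12Lr/q$, and*

$$\sum_{t=0}^{m-1}\mathbb E\|\zeta_t\|_{z_t}^2\le\frac1{q^2}\Big[1100\,qm\,\Gamma^2r^4+64\Lambda nL^2r^2+576\Lambda^2n\Gamma^2r^2\,\mathbb EV\Big]. \tag{7}$$

*The expected number of component gradients is at most $qm+n(1+\mathbb EV/r^2)$.*

The proof is in Appendix B. Without the predictions, the bracket in (7) would be of order $qmL^2r^2$. With them, the term that grows with the number of samples is of higher order in $r$ whenever $\nu>0$.

## 4 Secant-SVRG for Saddle-Point

We now turn Lemma 3 into a convergence rate. Under Assumption 1, $J$ has a unique saddle point $z^*=(x^*,y^*)$. As in [1], we measure error by

$$\epsilon(z)=J(x,y^*)-J(x^*,y)\ \ge\ \Delta(z,z^*), \tag{8}$$

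where the inequality is Lemma 1 applied to each block.

To keep $V$ small, we tie each iterate to all its predecessors. For $t\ge1$ let $w_{t,0}=1/t$, and let $w_{t,i}=\frac1{(t-i)(t-i+1)}$ for $1\le i<t$. These weights sum to one. With $u_t=(u_t^x,u_t^y)=2v_{t-1}-v_{t-2}$ and $v_{-1}=v_0$, the update is

$$z_t=\arg\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \eta\langle u_t^x,x\rangle-\eta\langle u_t^y,y\rangle+\eta M(x,y)+\sum_{i<t}w_{t,i}\big[\Delta(x,x_i)-\Delta(y,y_i)\big]. \tag{9}$$

The weighted sum of divergences differs from a single divergence by an affine function. Hence (9) is one call to the proximal update of [1].

Let $\tilde z^0\in\mathcal Z$ be positive, and let $D\ge\max\{1,\Delta(z^*,\tilde z^0)\}$. By Lemma 1, we may always take $\tilde z^0=\arg\min_{\mathcal Z}h$ and $D=2\log d+1$. Put $D_s=2^{-s}D$ and

$$N_s=\max\Big\{2^{10}\Lambda^{7/3}(1+D_s)^{1/3}(nL)^{2/3},\ \big(2^{30}\Lambda^{5+2\nu}n^{1+\nu}H^2D_s^\nu\big)^{\frac1{2+\nu}}\Big\}. \tag{10}$$

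Let $m$ be the least power of two such that $m\ge\max\{N_0,256\Lambda L\}$, where $\Lambda=1+\log_2m$. The right side grows only polylogarithmically in $m$. So $m$ exists, $m=O(N_0+\Lambda L)$, and $\Lambda=O(\log(n+L+H+D))$.

**Algorithm 2: Secant-SVRG for Saddle-Point.** Set $\eta=4\Lambda/m$. For epochs $s=0,1,\dots$:

1. Set $z_0=\tilde z^s$. Start a fresh copy of Algorithm 1 with $q=N_s/m$ and $r^2=n\Lambda^2D_s/N_s$.
2. For $t=1,\dots,m$, obtain $v_{t-1}$ at $z_{t-1}$ from Algorithm 1, and compute $z_t$ by (9).
3. Set $\tilde z^{s+1}=\frac1m\sum_{t=1}^mz_t$.

Our main result is proved in Appendix C.

**Theorem 1.** *Under Assumptions 1 and 2, Secant-SVRG satisfies*

$$\mathbb E\big[\epsilon(\tilde z^s)+\Delta(z^*,\tilde z^s)\big]\le2^{-s}D\qquad\text{for all }s\ge1. \tag{11}$$

*Epoch $s$ makes $m$ proximal updates and evaluates at most $n+153N_s$ component gradients in expectation.*

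For example, use the default start, let $\varepsilon\le\frac12$, and let $\tilde O$ hide powers of $\log(n+L+H+d)$. Summing (10) over $\lceil\log_2(D/\varepsilon)\rceil$ epochs shows that accuracy $\varepsilon$ costs

$$\tilde O\Big(\big(n+(nL)^{2/3}\big)\log\tfrac1\varepsilon\ +\ n\big(H/\sqrt n\big)^{\frac2{2+\nu}}\min\big\{\tfrac1\nu,\log\tfrac1\varepsilon\big\}\Big) \tag{12}$$

component gradients in expectation.

- If the components are quadratic, or if $\nu=1$ and $H=O(L)$, the cost is $\tilde O((n+(nL)^{2/3})\log\frac1\varepsilon)$. For $L\ge\sqrt n$ this saves a factor $(L/\sqrt n)^{1/3}$ over [4], up to logarithms.
- If $H=O(L)$, every fixed $\nu>0$ saves a positive power of $L/\sqrt n$.
- For fixed $\nu>0$ and any $H$, the price of nonlinearity is paid once, and does not multiply $\log\frac1\varepsilon$.

When $H=O(L)$, the number of proximal updates per epoch stays within $\tilde O(n+\sqrt nL)$. A direct implementation spends $O(n\Lambda d^2)$ further arithmetic operations per iteration. We have not optimized the constants.

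**Discussions.** Several ingredients come from earlier work. For a single matrix, [9, 10] introduced the Frobenius bound in local norms, rank-one learning of the rescaled matrix, regularization toward several earlier iterates, and the amortization of a moving model over dyadic scales. Second-order control variates appear in [13], per-component quasi-Newton matrices in [14], and regret analyses of Jacobian learning in [15]. Step 5 of Algorithm 1 is the Widrow–Hoff rule, analyzed as in [16]. The extrapolation $2v_{t-1}-v_{t-2}$ is from [17, 18].

The new step is to use the learned models *only as control variates*, one for each component. The estimator then stays unbiased, so the models need not be monotone or accurate at any particular time. Their errors average out, which is the source of the factor $n^{1/3}$ gained over $nL^{2/3}$. Inequality (7) also charges the drift of a nonlinear Jacobian and the drift of the local norm to the same quantity $V$. The weights in (9) produce the negative term $-\mathcal E$, which absorbs that charge through Lemma 2.

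**Variants.** If $M(x,y)=M_1(x)-M_2(y)$, Theorem 1 also controls the full duality gap. Integrating $\partial_yK(x,\cdot)-\partial_yK(x^*,\cdot)$ from $y^*$ to $y'$ gives

$$J(x,y')-J(x,y^*)\le J(x^*,y')-J(x^*,y^*)+2L\|x-x^*\|_1\le2L\|x-x^*\|_1.$$

With the symmetric bound and (2), the duality gap at $z$ is at most $\epsilon(z)+2L\sqrt{8\Delta(z^*,z)}$.

For the unregularized problem $\min_x\max_yK$, apply this to $K/\mu+h(x)-h(y)$ with $\mu=\varepsilon/(4\log d+2)$. The regularizer changes the duality gap of $K$ by at most $\varepsilon/2$. For $\nu=1$, an expected duality gap of $\varepsilon$ therefore costs $n+(n(L+H)/\varepsilon)^{2/3}$ component gradients, up to logarithmic factors. Already for $n=1$, this extends the exponent of [10] to nonlinear objectives on convex subsets of simplices.

## 5 A Matching Lower Bound for Bilinear Components

Let $\mathcal B(n,L,T)$ be the class of instances in which $\mathcal X=\mathcal Y$ is the probability simplex in $\mathbb R^{2T}$,

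$$M=h(x)-h(y),\qquad \psi_k=y^\top B_kx+\gamma_k^\top x,\qquad \|B_k\|_{\max}\le L.$$

These instances satisfy Assumptions 1 and 2 with $H=0$. A query $(k,z)$ returns $\psi_k(z)$ and $G_k(z)$, and all other computation is free.

**Theorem 2.** *For all $n\ge1$ and $L\ge2$ there is an integer $1\le T\le L^{2/3}$ with the following property. Suppose a randomized algorithm, on every instance of $\mathcal B(n,L,T)$, makes at most $Q$ queries in expectation and returns $\hat z\in\mathcal Z$ with $\mathbb E\epsilon(\hat z)\le L^{-4}$. Then*

$$Q=\Omega\Big(n+\frac{(nL)^{2/3}}{\log^{4/3}(nL)}\Big),$$

*with an absolute implied constant.*

At this dimension and accuracy, (12) matches the bound up to a power of $\log(nL)$.

The proof is in Appendix D. Following Braverman et al. [20], we use a solver to test whether a Gaussian matrix is nearly singular. Their argument treats one matrix, whereas here an algorithm may probe each of $n$ summands in different directions. We handle this through the determinant, whose conditional mean equals the determinant of the conditional mean. After a small fraction of $nT$ queries, that quantity is exponentially smaller than a typical determinant. The sign of the determinant therefore remains uncertain, and near-singularity cannot be ruled out.

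## 6 Application of Secant-SVRG to Adversarial Prediction

The F-score game in [1, Eq. (24)] has a quadratic coupling, entropic regularizers, and a feasible set of the type in §2. Theorem 1 thus applies with $H=0$. We fix the regularization parameters, take features of norm at most one, and count component gradients per halving of the error.

Scheme (b) of [1, §5] splits the coupling into $n$ components with $L=O(n^2)$. The bounds of [1] and [4] become $O(n^4)$ and $O(n^{5/2})$, while Theorem 1 gives $\tilde O(n^2)$.

One can also leave $K$ unsplit. Its Hessian entries are $O(n)$, and each gradient costs $n$ component gradients. The bound of [4] then gives $O(n^2)$, while Theorem 1 gives $\tilde O(n^{5/3})$. The results of [10] do not apply as stated, because of the quadratic term and the constraints.

## 7 Conclusions and Future Work

In KL geometry, finite-sum saddle-point problems with $O(L)$-Lipschitz Hessians have query complexity $n+(nL)^{2/3}$ up to logarithmic factors. Two questions are not answered here. One is whether the secant models can be compressed enough to save running time. The other is whether $n+\sqrt nL$ can be improved under Assumption 1 alone.

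## A Proofs for Section 2

*Proof of Lemma 1.* For $x\in\mathcal X$ and $\theta\in(0,1]$, minimality of $x^+$ and convexity of $\phi$ give

$$0\le\phi(x)-\phi(x^+)+\sigma\,\frac{h(x^++\theta(x-x^+))-h(x^+)}{\theta}.$$

If $x^+$ had a zero coordinate, then for positive $x$ the quotient would tend to $-\infty$ as $\theta\to0$. So $x^+$ is positive, and the quotient tends to $\langle\nabla h(x^+),x-x^+\rangle=h(x)-h(x^+)-\Delta(x,x^+)$. □

*Proof of (2) and (3).* The bound $\log u\ge1-1/u$ at $u=\sqrt{a/b}$ gives $a\log\frac ab-a+b\ge(\sqrt a-\sqrt b)^2$, so $\rho^2\le\Delta$. Next, $z'-z=\delta\circ(\sqrt z+\sqrt{z'})=2S_z\delta+\delta\circ\delta$. Since $\|\sqrt z+\sqrt{z'}\|_2\le\sqrt8$, Cauchy–Schwarz gives the rest of (2) and the first part of (3). The second part follows from $S_{z'}v=S_zv+\delta\circ v$. □

*Proof of Lemma 2.* Fix $I=\{a,\dots,b\}$ with $a<b$. Let $\mathcal E_I$ be the part of $\mathcal E$ coming from pairs inside $I$. Put $\ell=\lceil\log_2|I|\rceil\le\Lambda$. For $0\le l\le\ell$, let $I_l$ consist of the first $\min\{2^l,|I|\}$ elements of $I$, and let $\mu_l$ be the mean of $\sqrt{z_i}$ over $I_l$. Since $|I_{l-1}|\ge|I_l|/2$, Jensen's inequality gives

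$$\|\mu_{l-1}-\mu_l\|_2^2\le\frac2{|I_l|}\sum_{i\in I_l}\|\sqrt{z_i}-\mu_l\|_2^2=\frac2{|I_l|^2}\sum_{i<j\in I_l}\rho_{i,j}^2.$$

A pair $i<j$ lies only in sets of size at least $j-i+1$. Apart from the last, these sizes are distinct powers of two. So the sum of $|I_l|^{-2}$ over the sets containing the pair is at most $(\frac43+1)(j-i+1)^{-2}$. By Cauchy–Schwarz,

$$\|\sqrt{z_a}-\mu_\ell\|_2^2\le\Lambda\sum_{l=1}^\ell\|\mu_{l-1}-\mu_l\|_2^2\le\tfrac{14}3\Lambda\mathcal E_I.$$

Reversing $I$ gives the same bound for $z_b$. Hence $\rho_{a,b}^2\le\frac{56}3\Lambda\mathcal E_I$. The intervals $[t_{i-1},t_i]$ in (4) have no pair in common, so summing over them proves the lemma. □

## B Variance of the Secant Estimator

*Proof of Lemma 3.*

**Basic properties.** After step 2 we have $\|\delta\|_2\le r$, so $\|g_k\|_\infty\le3Lr$ by (2). Thus $e_t:=g_\xi-p_\xi$ satisfies $\|e_t\|_\infty\le6Lr$. The pivot and all $p_k$ are fixed before $(b_t,\xi)$ is drawn. Writing $\mathbb E_t$ for expectation over this draw, (6) gives

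$$\zeta_t=\tfrac{b_t}qe_t-\mathbb E_t\big[\tfrac{b_t}qe_t\big].$$

So $\zeta_t$ is centered and $\|\zeta_t\|_\infty\le12Lr/q$. At $t=0$ we have $g_k=p_k=0$, so $\zeta_0=0$. Since $\|\cdot\|_{z_t}$ comes from an inner product,

$$\mathbb E_t\|\zeta_t\|_{z_t}^2\le q^{-2}\,\mathbb E_t\big[b_t\|e_t\|_{z_t}^2\big]. \tag{13}$$

Let $c_0,\dots,c_P$ be the pivots, where $P<m$. They form a subsequence of the path, and consecutive pivots are more than $r$ apart. Hence $Pr^2\le V$. The number of component gradients is $\sum_tb_t+n(1+P)$, which proves the cost bound.

**Two approximation bounds.** We have $\Theta_k(c)=2A_k(c)\circ(\sqrt c\sqrt c^{\,\top})$ and $\|\sqrt c\|_2^2\le2$. With $\rho=\rho(c,c')$, Assumption 2 therefore gives

$$\|\Theta_k(c)-\Theta_k(c')\|_F\le4H(\sqrt8\rho)^\nu+2L\sqrt8\,\rho\le12\Gamma\max\{\rho,r\}. \tag{14}$$

The last step uses $\rho^\nu\le r^{\nu-1}\max\{\rho,r\}$.

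Next let $\beta_t=S_cg_\xi-\Theta_\xi(c)\delta$. By (2),

$$\beta_t=S_c\big[g_\xi-A_\xi(c)(z_t-c)+A_\xi(c)(\delta\circ\delta)\big].$$

The bracket has $\ell_\infty$ norm at most $8Hr^{1+\nu}+Lr^2\le8\Gamma r^2$. Thus

$$\|\beta_t\|_2^2\le128\Gamma^2r^4. \tag{15}$$

**The potential.** When the pivot counter equals $j$, put $j_l=2^l\lfloor j/2^l\rfloor$. Then $j_0=j$, and $j_{\Lambda-1}=0$ because $j<m$. Define

$$Y_{k,l}=\Theta_k(c_{j_l})-\Theta_k(c_{j_{l+1}})\quad(0\le l\le\Lambda-2),\qquad Y_{k,\Lambda-1}=\Theta_k(c_0).$$

These targets satisfy $\sum_lY_{k,l}=\Theta_k(c_j)$. Let $\Psi=\sum_{k,l}\|X_{k,l}-Y_{k,l}\|_F^2$. By (5), initially $\Psi\le16nL^2$.

Suppose step 2 raises the counter to $j$, and let $2^a$ be the largest power of two dividing $j$. At levels $l>a$ nothing changes. At levels $l<a$, both $X_{k,l}$ and $Y_{k,l}$ become zero. At level $a$, the model becomes zero and the target becomes $\Theta_k(c_j)-\Theta_k(c_{j-2^a})$. By (14), $\Psi$ rises by at most

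$$144n\Gamma^2\big(r^2+\rho(c_j,c_{j-2^a})^2\big).$$

For each of the $\Lambda-1$ values of $a$, the intervals $[j-2^a,j]$ are disjoint, so the squared distances sum to at most $V$. Also $Pr^2\le V$. All executions of step 2 together therefore raise $\Psi$ by at most $144n\Gamma^2\Lambda V$.

For step 5, put $\alpha=1/(\Lambda r^2)$ and note that $(X_\xi-\Theta_\xi(c))\delta=\beta_t-f_t$. The change in $\Psi$ is

$$2\alpha\langle\beta_t-f_t,f_t\rangle+\Lambda\alpha^2\|f_t\|_2^2\|\delta\|_2^2\le\alpha\big(2\langle\beta_t,f_t\rangle-\|f_t\|_2^2\big)\le\alpha\big(2\|\beta_t\|_2^2-\tfrac12\|f_t\|_2^2\big).$$

Since $\Psi\ge0$, summing all changes and using (15) yields

$$\sum_{t:\,b_t=1}\|f_t\|_2^2\le512\Gamma^2r^4\sum_tb_t+2\Lambda r^2\big(16nL^2+144n\Gamma^2\Lambda V\big). \tag{16}$$

**Conclusion.** The entries of $g_\xi$ lie in the clipping interval, so clipping does not increase the error in any coordinate. When $b_t=1$, this gives $\|e_t\|_c\le\|f_t\|_2$. By (3), $\|e_t\|_{z_t}^2\le2\|f_t\|_2^2+72L^2r^4$. Combining this with (13), (16) and $\mathbb E\sum_tb_t=qm$ proves (7). □

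## C Rates for Secant-SVRG in Section 4

*Proof of Theorem 1.* We use induction on the epoch. Fix $s$, assume $\mathbb E\Delta(z^*,z_0)\le D_s$, and write $N=N_s$. Since $N\le N_0\le m$, we have $q\le1$. The objective in (9) is a continuous saddle function on a compact convex set, so it has a saddle point. By Lemma 1 this point is unique and positive.

**Consequences of the parameters.** We have $\eta\le1/(64L)$ and $\eta/q=4\Lambda/N$. By (10) and the choice of $r$,

$$\theta:=\frac{\Lambda^5n\Gamma^2r^2}{N^2}\le\frac{2\Lambda^7n^2L^2D_s}{N^3}+\frac{2\Lambda^{5+2\nu}n^{1+\nu}H^2D_s^\nu}{N^{2+\nu}}\le2^{-28}.$$

Lemma 3 then gives

$$\eta\|\zeta_t\|_\infty\le48\Lambda Lr/N\le48\sqrt\theta\le\tfrac1{48}. \tag{17}$$

Let $\Sigma$ denote the left side of (7). Using $qm=N$ and Lemma 2, and then $N^3\ge2^{30}\Lambda^7n^2L^2$, we get

$$144\eta^2\Sigma\le2304\Big[\frac{1100\,\theta D_s}{\Lambda}+\frac{64\Lambda^5n^2L^2D_s}{N^3}+576\cdot19\,\theta\,\mathbb E\mathcal E\Big]\le D_s+\tfrac14\mathbb E\mathcal E. \tag{18}$$

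**The proximal inequality.** Apply Lemma 1 with $\sigma=1+\eta$ to each block of (9), holding the other block at its value in $z_t$. Adding the two inequalities cancels $M(x_t,y_t)$. With $\epsilon_t^M=M(x_t,y^*)-M(x^*,y_t)$, we obtain

$$\eta\langle u_t,z_t-z^*\rangle+\eta\epsilon_t^M+\sum_{i<t}w_{t,i}\Delta(z_t,z_i)+(1+\eta)\Delta(z^*,z_t)\le\sum_{i<t}w_{t,i}\Delta(z^*,z_i).$$

Sum over $t=1,\dots,m$. On the right, $\sum_tw_{t,0}\le\Lambda$ and $\sum_{t>i}w_{t,i}\le1$ for $1\le i<m$, while $z_m$ does not occur. On the left, the double sum is at least $\mathcal E$ by (2). Therefore

$$\eta\sum_{t=1}^m\big[\langle u_t,z_t-z^*\rangle+\epsilon_t^M+\Delta(z^*,z_t)\big]+\mathcal E+\Delta(z^*,z_m)\le\Lambda\Delta(z^*,z_0). \tag{19}$$

Set $z_{-1}=z_0$ and $\zeta_{-1}=0$. Then $u_t=\bar u_t+(2\zeta_{t-1}-\zeta_{t-2})$, where $\bar u_t=2G(z_{t-1})-G(z_{t-2})$. We treat the two parts separately.

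**The exact part.** With $a_t=G(z_t)-G(z_{t-1})$, we have $\bar u_t=G(z_t)-a_t+a_{t-1}$ and $a_0=0$. Hence

$$\sum_{t=1}^m\langle\bar u_t,z_t-z^*\rangle=\sum_{t=1}^m\langle G(z_t),z_t-z^*\rangle+\sum_{t=1}^{m-1}\langle a_t,z_{t+1}-z_t\rangle+\langle a_m,z^*-z_m\rangle.$$

By Assumption 1 and (2), $|\langle a_t,z-z_t\rangle|\le4L(\rho_{t-1,t}^2+\rho(z,z_t)^2)$ for $z\in\mathcal Z$. Since $\sum_t\rho_{t-1,t}^2\le2\mathcal E$, the terms involving $a_t$ total at least $-16L\mathcal E-4L\Delta(z^*,z_m)$. Since $K$ is a saddle function, $\langle G(z_t),z_t-z^*\rangle+\epsilon_t^M\ge\epsilon(z_t)$. Thus

$$\eta\sum_{t=1}^m\big[\langle\bar u_t,z_t-z^*\rangle+\epsilon_t^M\big]\ge\eta\sum_{t=1}^m\epsilon(z_t)-\tfrac14\mathcal E-\Delta(z^*,z_m). \tag{20}$$

**The noise.** Because $\mathbb E\langle\zeta_t,z_t-z^*\rangle=0$,

$$\mathbb E\sum_{t=1}^m\langle2\zeta_{t-1}-\zeta_{t-2},z_t-z^*\rangle=2\,\mathbb E\sum_{t=0}^{m-1}\langle\zeta_t,z_{t+1}-z_t\rangle-\mathbb E\sum_{t=0}^{m-2}\langle\zeta_t,z_{t+2}-z_t\rangle.$$

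By (3), (17) and Young's inequality,

$$\eta|\langle\zeta_t,z-z_t\rangle|\le48\eta^2\|\zeta_t\|_{z_t}^2+\tfrac1{24}\rho(z,z_t)^2.$$

Also $2\sum_t\rho_{t,t+1}^2+\sum_t\rho_{t,t+2}^2\le6\mathcal E$. It follows that

$$\eta\,\mathbb E\sum_{t=1}^m\langle2\zeta_{t-1}-\zeta_{t-2},z_t-z^*\rangle\ge-144\eta^2\Sigma-\tfrac14\mathbb E\mathcal E. \tag{21}$$

**Contraction and cost.** Take expectations in (19), and insert (20), (21) and (18):

$$\eta\sum_{t=1}^m\mathbb E\big[\epsilon(z_t)+\Delta(z^*,z_t)\big]+\tfrac14\mathbb E\mathcal E\le(\Lambda+1)D_s\le2\Lambda D_s. \tag{22}$$

The functions $\epsilon$ and $\Delta(z^*,\cdot)$ are convex and nonnegative, and $\eta m=4\Lambda$. So $\mathbb E[\epsilon(\tilde z^{s+1})+\Delta(z^*,\tilde z^{s+1})]\le D_s/2$. This proves (11) and continues the induction.

Inequality (22) also gives $\mathbb E\mathcal E\le8\Lambda D_s$, so $\mathbb EV\le152\Lambda^2D_s$ by Lemma 2. By Lemma 3, the expected cost of the epoch is at most $N+n+152n\Lambda^2D_s/r^2=n+153N$. □

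## D Proof of the Lower Bound in Section 5

Symbols introduced in this appendix are local to it. Let $W_1,\dots,W_n$ be independent $T\times T$ matrices with independent standard Gaussian entries. Then $W=n^{-1/2}\sum_kW_k$ is also standard Gaussian. A *product* is a query of the form $W_ku$ or $W_k^\top u$. We write $T_0$ for a sufficiently large absolute constant.

We use the Gaussian isoperimetric inequality [21]. If a Borel set has standard Gaussian measure $\Phi(a)$, where $\Phi$ is the normal distribution function, then its Euclidean $\theta$-neighborhood has measure at least $\Phi(a+\theta)$.

### D.1 Near-singularity cannot be ruled out

**Lemma 4.** *Let $T\ge T_0$, and let $\mathcal F$ be the transcript of a deterministic algorithm that makes at most $nT/120$ adaptive products. With probability at least $0.7$ over $\mathcal F$,*

$$\Pr[\sigma_{\min}(W)\le\theta\mid\mathcal F]\ge\theta\,T^{-4}/750\qquad\text{for all }\theta\in(0,1].$$

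*Proof.* Each answer reveals the projection of the Gaussian vector $(W_1,\dots,W_n)$ onto a subspace determined by earlier answers. By induction, the conditional law on the orthogonal complement of all revealed subspaces remains standard Gaussian.

Let $P_k$ and $R_k$ project onto the orthogonal complements of the left and right query vectors for $W_k$. Given $\mathcal F$, the matrix $W$ is then distributed as

$$\bar W+\mathcal L(Z),\qquad \mathcal L(Z)=n^{-1/2}\textstyle\sum_kP_kZ_kR_k.$$

Here $\bar W=\mathbb E[W\mid\mathcal F]$, and $Z=(Z_1,\dots,Z_n)$ is a fresh standard Gaussian. By Cauchy–Schwarz, $\mathcal L$ is a contraction in Frobenius norm. Moreover,

$$\mathbb E\big[\|\mathcal L(Z)\|_F^2\mid\mathcal F\big]=\tfrac1n\textstyle\sum_k\operatorname{rank}P_k\cdot\operatorname{rank}R_k\ge T^2-T^2/120.$$

Since $\mathbb E\|W\|_F^2=T^2$, it follows that $\mathbb E\|\bar W\|_F^2\le T^2/120$.

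In orthonormal bases of the ranges of $P_k$ and $R_k$, the matrix $\mathcal L(Z)$ is a sum of rank-one matrices with independent centered coefficients. The determinant is affine in each coefficient. Hence $\mathbb E[\det W\mid\mathcal F]=\det\bar W$.

Let $\Xi=\det W/\sqrt{T!}$. By Gram–Schmidt, $\Xi^2$ is distributed as $\prod_{j=1}^T(\chi_j^2/j)$ with independent factors. Each of the following events has probability at least $0.9$.

1. $|\mathbb E[\Xi\mid\mathcal F]|\le2^{-T}$. Indeed, Markov's inequality gives $\|\bar W\|_F^2\le T^2/12$ with probability at least $0.9$. Then AM–GM and $T!\ge(T/e)^T$ give $(\det\bar W)^2\le(T/12)^T\le4^{-T}T!$.
2. $\mathbb E[\Xi^2\mid\mathcal F]\le10$. This follows from $\mathbb E\Xi^2=1$.
3. $\mathbb E[|\Xi|\mid\mathcal F]\ge T^{-2}/2$. For $j\ge3$, Jensen's inequality gives $\mathbb E(j/\chi_j^2)^{1/4}\le(j/(j-2))^{1/4}$, and the expectations for $j=1,2$ are finite. So $\mathbb E|\Xi|^{-1/2}=O(\sqrt T)$, and $\Pr[|\Xi|\le T^{-2}]=O(T^{-1/2})\le0.05$. By Markov's inequality, $\Pr[|\Xi|\le T^{-2}\mid\mathcal F]\le\frac12$ with probability at least $0.9$.

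Fix a transcript for which all three hold. The positive and negative parts of $\Xi$ each have conditional mean at least $T^{-2}/5$. By Cauchy–Schwarz, each sign of $\det W$ has conditional probability at least $p=T^{-4}/250$.

The set $\mathcal A=\{Z:\det(\bar W+\mathcal L(Z))<0\}$ therefore has measure $\Phi(a)\in[p,1-p]$. Suppose $Z\notin\mathcal A$ lies within distance $\theta$ of a point of $\mathcal A$. The determinant vanishes somewhere on the segment between them, so $\sigma_{\min}(\bar W+\mathcal L(Z))\le\theta$. By isoperimetry, such $Z$ have measure at least $\Phi(a+\theta)-\Phi(a)$.

If $\Phi(a+\theta)\ge1-p/2$, this difference is at least $p/2$. Otherwise, the inequality $\Phi'\ge\frac23\min\{\Phi,1-\Phi\}$ gives $\Phi'\ge p/3$ on $[a,a+\theta]$. In both cases the difference is at least $\theta p/3$. □

Call $W$ *regular* if $\operatorname{tr}(W^\top W)^{-1}\le C_1T$, where $C_1=3\cdot10^4$.

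**Lemma 5.** *$W$ is regular with probability at least $0.9$.*

*Proof.* Let $\gamma$ be an independent standard Gaussian vector, and put $Y=\gamma^\top(W^\top W)^{-1}\gamma$. Given $W$, the Paley–Zygmund inequality shows that $Y\ge\frac12\operatorname{tr}(W^\top W)^{-1}$ with probability at least $\frac1{12}$.

A diagonal entry of $(W^\top W)^{-1}$ is the inverse squared distance from one column of $W$ to the span of the others. By rotation invariance, $Y$ is thus distributed as $\|\gamma\|_2^2/\chi_1^2$ with independent numerator and denominator. Using $\Pr[\chi_1^2\le u]\le\sqrt u$, we get

$$\Pr[W\text{ is not regular}]\le12\Pr[Y\ge C_1T/2]\le12\sqrt{2/C_1}\le0.1.\qquad\square$$

### D.2 Proof of Theorem 2

For $x=(x^+,x^-)\in\mathbb R^T\times\mathbb R^T$, write $a(x)=x^+-x^-$. By (8) and Pinsker's inequality,

$$\epsilon(z)\ge\tfrac12\|x-x^*\|_1^2+\tfrac12\|y-y^*\|_1^2. \tag{23}$$

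**The bound $Q>n/2$, for any $T$.** Suppose $Q\le n/2$. On the instance with all components zero, some index $k$ is left unqueried with probability at least $\frac12$. Consider the two instances with $\psi_k=\mp n\mathbf 1^\top a(x)$ and all other components zero. Their solutions satisfy $\mathbf 1^\top a(x^*)=\pm\tanh1$.

With probability at least $\frac12$, the algorithm returns the same point on both. By (23), its two expected errors then sum to at least $\frac12\tanh^21>\frac18\ge2L^{-4}$, a contradiction.

**Choice of $T$.** Let $T=\lfloor(L^2/(C_2n\log(nL)))^{1/3}\rfloor$, where $C_2$ is a large absolute constant. Then $T\le L^{2/3}$. If $T<T_0$, the second term in the theorem is $O(n)$, and the previous paragraph proves the theorem with $T=1$. So assume $T\ge T_0$.

**The instances.** Put $\kappa=100\sqrt{C_1T}$ and $\beta=1/(8T)$. For $g\in\{\pm1\}^T$ define

$$\psi_k=\sqrt n\,T\kappa\;a(y)^\top W_k\,a(x)-\beta g^\top a(x),\qquad\text{so that}\qquad K=T\kappa\;a(y)^\top Wa(x)-\beta g^\top a(x).$$

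A query can be answered with two products. Call $(W_k)$ *admissible* if $\sqrt nT\kappa\|W_k\|_{\max}\le L$ for all $k$. In that case the instance lies in $\mathcal B(n,L,T)$ for every $g$. For large $C_2$, a union bound shows that admissibility fails with probability at most

$$2nT^2(nL)^{-C_2/(2\cdot10^4C_1)}\le T^{-6}.$$

**Their solutions.** Let $\pi$ be the uniform distribution on $2T$ coordinates. Since $a(\pi)=0$ and $\pi$ minimizes $h$,

$$\epsilon(\pi,\pi)\le\beta g^\top a(x^*)\le\beta\|x^*-\pi\|_1.$$

By (23), both $x^*$ and $y^*$ lie within $\ell_1$ distance $2\beta$ of $\pi$. All their coordinates therefore lie in $[\frac1{4T},\frac3{4T}]$. The optimality conditions read, entrywise,

$$\tfrac12\log\frac{x^{*+}}{x^{*-}}=\beta g-T\kappa W^\top a(y^*),\qquad \tfrac12\log\frac{y^{*+}}{y^{*-}}=T\kappa Wa(x^*).$$

By the mean value theorem, the left sides equal $TU_1a(x^*)$ and $TU_2a(y^*)$, for diagonal matrices $U_1,U_2$ with entries in $[\frac12,2]$. Eliminating $a(y^*)$ gives

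$$(U_1+\kappa^2W^\top U_2^{-1}W)\,a(x^*)=\beta g/T.$$

The statistic $\tau(x)=8T^2g^\top a(x)$ thus satisfies

$$\tfrac12\,g^\top(I+\kappa^2W^\top W)^{-1}g\ \le\ \tau(x^*)\ \le\ 2\,g^\top(I+\kappa^2W^\top W)^{-1}g. \tag{24}$$

**A test for near-singularity.** In one *trial*, draw $g$ uniformly and run the algorithm with a budget of $100Q$ queries. The trial *fires* if the algorithm finishes within the budget and $\tau(\hat x)>\frac1{16}$.

Fix admissible matrices. The budget is exceeded with probability at most $0.01$. By (23), the untruncated run satisfies

$$\mathbb E|\tau(\hat x)-\tau(x^*)|^2\le128T^4L^{-4}\le128/T^2.$$

So $|\tau(\hat x)-\tau(x^*)|>\frac1{32}$ has probability at most $0.01$. We consider two cases.

- Suppose $W$ is regular. Then (24) gives $\mathbb E_g\tau(x^*)\le2C_1T/\kappa^2=2\cdot10^{-4}$. By Markov's inequality, the trial fires with probability at most $0.0064+0.01<0.02$.
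- Suppose $\sigma_{\min}(W)\le1/\kappa$, with unit right singular vector $v$. Then (24) gives $\tau(x^*)\ge\frac14\langle g,v\rangle^2$. By Paley–Zygmund, this is at least $\frac18$ with probability at least $\frac1{12}$. The trial fires with probability at least $\frac1{12}-0.02>0.06$.

Run $\ell=\lceil7500\log T\rceil$ independent trials, and *accept* if at most $0.04\ell$ of them fire. By Hoeffding's inequality, for admissible matrices the test rejects a regular $W$ with probability at most $T^{-6}$. Likewise, it accepts a $W$ with $\sigma_{\min}(W)\le1/\kappa$ with probability at most $T^{-6}$. Averaging over the matrices and using Lemma 5,

$$\Pr[\text{accept}]\ge0.9-2T^{-6}\ge0.8,\qquad \Pr[\text{accept},\ \sigma_{\min}(W)\le1/\kappa]\le2T^{-6}. \tag{25}$$

**Conclusion.** The test makes at most $200Q\ell$ products. Suppose this is at most $nT/120$, and apply Lemma 4 for each value of the test's random seed. By the first part of (25), with probability at least $0.5$ the test accepts and its transcript satisfies the conclusion of the lemma. Acceptance is determined by the seed and the transcript, so

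$$\Pr[\text{accept},\ \sigma_{\min}(W)\le1/\kappa]\ge\frac{T^{-4}}{1500\,\kappa}=\Omega(T^{-9/2}).$$

For $T\ge T_0$, this contradicts the second part of (25). Hence

$$Q>\frac{nT}{24000\,\ell}=\Omega\Big(\frac{(nL)^{2/3}}{\log^{4/3}(nL)}\Big).$$

Together with $Q>n/2$, this proves the theorem. □
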